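\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=29mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\bA}{\mathbf A}
\newcommand{\bL}{\mathbf L}
\newcommand{\bD}{\mathbf D}

\begin{document}
\title[Existence of finite-state long-memory processes]{Existence criteria for finite-state stationary processes with a Hurst index for each state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J.~Lee constructed a stationary process on $\{0,1,\dots,m\}$ in which state $k$ has probability $p_k$, the indicator of each state $k\ge1$ has covariance $p_kc_kn^{2H_k-2}$, and distinct nonzero states are uncorrelated at nonzero lags. We replace Lee's sufficient condition for the existence of that process by a necessary and sufficient one. We then obtain the same marginals and covariances from a different, mixing process, under a condition that does not become more restrictive as $m$ grows. If all $H_k\ge1/2$, it suffices that $\max_k c_k(2-2^{2H_k-2})\le p_0$, whereas Lee's condition forces the sum of these numbers to be less than $p_0$. This is the weakest sufficient condition that depends on the marginal law only through $p_0$. For arbitrary $H_k\in(0,1)$ we prove sufficiency with $8p_0/9$ in place of $p_0$.
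\end{abstract}

\maketitle

\section{Introduction}

A stationary sequence has long-range dependence when its covariances are not summable. The standard case is decay of order $n^{2H-2}$ with Hurst index $H\in(1/2,1)$, as in fractional Gaussian noise \cite{MV} and fractionally differenced series \cite{Hos}. For categorical data one would like each category to have its own index. Irreducible positive recurrent Markov chains do not offer this, because their states share one Hurst index \cite{CD}.

Lee \cite{Lee22} gave a model that does. Let $S=\{0,\dots,m\}$ and $S^0=\{1,\dots,m\}$. Let $p_0,\dots,p_m>0$ have sum one, and let $c_k>0$ and $H_k\in(0,1)$ for $k\in S^0$. Proposition 2.2 and Theorem 2.3 of \cite{Lee22} produce a stationary process with
\begin{equation}\label{cov}
P(X_i=k)=p_k,\qquad
\cov(I_{\{X_i=k\}},I_{\{X_j=k'\}})=\delta_{kk'}\,p_kc_k|i-j|^{2H_k-2}
\end{equation}
for $i\ne j$ and $k,k'\in S^0$, provided that
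\begin{equation}\label{lee}
\sum_{k=1}^m\frac{(p_k+c_k)^2}{p_k+c_k2^{2H_k-2}}<1.
\end{equation}
The law of that process is specified by a product formula, recalled in Section 2. Put
\[
\beta_k=c_k\,(2-2^{2H_k-2}).
\]
Since $x^2/y\ge2x-y$ for $y>0$, condition \eqref{lee} implies $\sum_k\beta_k<p_0$. When there are many states, most of the $c_k$ must therefore be small.

The binary case $m=1$ is well understood. There the model is the generalized Bernoulli process of \cite{Lee21}, which Lee later extended to decreasing log-convex covariances \cite{Lee23}. Zamparo \cite{Zam} realizes log-convex two-point functions by renewal processes. Forsstr\"om, Gantert and Steif \cite{FGS} show that these are exactly the renewal processes left uncovered by a Poisson family of sets. Convex correlation functions can also be realized by coloring the cells of a random partition independently, as in mosaic and divide-and-color models \cite{SSP,ST}. With several states, however, such a coloring gives all states the same correlation function. Necessary conditions on indicator covariances are collected in \cite{ELMM}. We know of no earlier weakening of \eqref{lee} for several states with different indices.

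We improve Lee's theorem in two ways. First, Theorem \ref{exact} determines exactly when the product formula defines a process, for power laws and for general log-convex sequences. Second, Theorem \ref{main} constructs a mixing stationary process satisfying \eqref{cov} whenever
\begin{equation}\label{max}
\max_k\beta_k\le p_0\quad\text{and all }H_k\ge\tfrac12,
\qquad\text{or}\qquad
\max_k\beta_k\le\tfrac89\,p_0 .
\end{equation}
Thus the sum is replaced by a maximum. When all $H_k\ge1/2$, the bound $p_0$ cannot be raised for any marginal law (Corollary \ref{sharp}). The second process does not in general obey the product formula.

To see the size of the gain, fix $p_0$ and take $H_k=H>1/2$ and $c_k=c$. Condition \eqref{lee} requires $c<p_0/m$. The product formula in fact permits $c$ of order $m^{1-2H}$ and no larger. The covariances \eqref{cov} are attainable if and only if $c\le p_0/(2-2^{2H-2})$.

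Section 2 treats the product formula, and Section 3 gives the new construction. Section 4 applies the results to the fractional multinomial distribution, and Section 5 concludes. The longer proofs are in Section 6.

Throughout, time is indexed by $\mathbb Z$, $\mathbb N=\{1,2,\dots\}$, $\alpha_k=2-2H_k$, and $\Delta^2\gamma(\ell)=\gamma(\ell-1)-2\gamma(\ell)+\gamma(\ell+1)$. If $\gamma$ is convex on $\{0,1,\dots\}$ and tends to zero, summing twice gives the discrete P\'olya representation
\begin{equation}\label{polya}
\gamma(n)=\sum_{\ell\ge1}(\ell-n)_+\,\Delta^2\gamma(\ell),\qquad n\ge0.
\end{equation}

\section{Exact parameter range of the product formula}

We recall the operators of \cite{Lee22}, allowing any countable index set $V$. For $k\in S^0$, let $L_k$ be a positive function on the finite subsets of $V$ with $L_k(\emptyset)=1$.

\begin{definition}
For pairwise disjoint finite sets $A_0,A_1,\dots,A_m$, write $\bA=(A_1,\dots,A_m)$ and
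\[
\bL(\bA)=\prod_{k=1}^mL_k(A_k),\qquad
\bD(\bA;A_0)=\sum(-1)^{|B_1|+\dots+|B_m|}\,\bL(A_1\cup B_1,\dots,A_m\cup B_m).
\]
The sum is over pairwise disjoint $B_1,\dots,B_m\subset A_0$. We write $\bA\cup_kB$ for the result of replacing $A_k$ by $A_k\cup B$.
\end{definition}

The product formula is the requirement that, for all such $\bA$,
\begin{equation}\label{prod}
P(X_i=k\text{ for all }i\in A_k,\ k\in S^0)=\bL(\bA).
\end{equation}
By inclusion--exclusion, the probability that in addition $X$ vanishes on $A_0$ must be $\bD(\bA;A_0)$. For $i\notin A_0\cup\dots\cup A_m$ we have the consistency relation
\begin{equation}\label{rec}
\bD(\bA;A_0\cup\{i\})=\bD(\bA;A_0)-\sum_{k=1}^m\bD(\bA\cup_k\{i\};A_0).
\end{equation}
By Kolmogorov's theorem, an $S$-valued process satisfying \eqref{prod} exists if and only if $\bD\ge0$, and its law is then unique. For the avoidance probabilities of Poisson families of sets, it is enough to check this when $|A_0|=1$.

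\begin{prop}\label{onesite}
Suppose that $L_k(A)=\exp(-\nu_k\{F:F\cap A\ne\emptyset\})$, where $\nu_k$ is a measure on the nonempty finite subsets of $V$ with $\nu_k\{F:i\in F\}<\infty$ for all $i$. Let
\[
\Lambda^*=\sup\sum_{k=1}^m\frac{L_k(A_k\cup\{i\})}{L_k(A_k)},
\]
the supremum being over pairwise disjoint finite sets $A_1,\dots,A_m,\{i\}$. A process satisfying \eqref{prod} exists if and only if $\Lambda^*\le1$. In that case
\begin{equation}\label{lower}
\bD(\bA;A_0)\ge(1-\Lambda^*)^{|A_0|}\,\bL(\bA).
\end{equation}
\end{prop}

Now take $V=\mathbb Z$. Given positive sequences $(u_k(n))_{n\ge1}$, set
\begin{equation}\label{L}
L_k(\{i_0<\dots<i_n\})=p_k\prod_{j=1}^nu_k(i_j-i_{j-1}),\qquad
w_k(a,b)=\frac{u_k(a)u_k(b)}{u_k(a+b)}.
\end{equation}
Lee's model is the case $u_k(n)=p_k+c_kn^{2H_k-2}$. It satisfies the hypotheses of the next theorem, because sums of log-convex sequences are log-convex.

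\begin{thm}\label{exact}
Suppose that $u_k(n)\to p_k$ and $u_k(n)^2\le u_k(n-1)u_k(n+1)$ for $n\ge2$. A stationary process satisfying \eqref{prod}, with $L_k$ as in \eqref{L}, exists if and only if
\[
\Lambda:=\max_{\sigma,\tau}\sum_{k=1}^m w_k(\sigma(k),\tau(k))\le1,
\]
where $\sigma$ and $\tau$ range over the permutations of $S^0$. If $\Lambda<1$, every finite word has positive probability.
\end{thm}

\begin{proof}
By log-convexity, $w_k$ is non-increasing in each variable. Extend it by the limits $w_k(a,\infty)=w_k(\infty,a)=u_k(a)$ and $w_k(\infty,\infty)=p_k$. Then
\[
L_k(A_k\cup\{i\})/L_k(A_k)=w_k(a_k,b_k),
\]
where $a_k$ and $b_k$ are the distances from $i$ to the nearest points of $A_k$ on its left and right, infinite if there is no such point.

The sets $A_k$ are disjoint, so the finite $a_k$ are distinct. Ranking the $a_k$ gives a permutation $\sigma$ with $\sigma(k)\le a_k$. Similarly there is a permutation $\tau$ with $\tau(k)\le b_k$. Hence $\Lambda^*\le\Lambda$. The choice $A_k=\{i-\sigma(k),i+\tau(k)\}$ shows that $\Lambda^*=\Lambda$. It also shows that $\Lambda\le1$ is necessary, since $\bD(\bA;\{i\})$ must be nonnegative.

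Conversely, let $\Lambda\le1$. Then $w_k(1,1)\le1$ for each $k$. So, with $u_k(0)=1$, the sequence $\gamma(n)=\ln(u_k(n)/p_k)$ is convex on $\{0,1,\dots\}$ and tends to zero. Let $\nu_k$ give mass $\Delta^2\gamma(\ell)$ to every interval of $\ell$ integers. By \eqref{polya}, the intervals containing $i$ have total mass $-\ln p_k$, and those containing $i$ but not $i-n$ have total mass $-\ln u_k(n)$. Classify the intervals meeting $A$ by the first point of $A$ that they contain. This shows that $L_k$ has the form required in Proposition \ref{onesite}, which gives existence and the positivity statement. The law is stationary because each $L_k$ is translation invariant.
\end{proof}

\begin{rem}
(a) Condition \eqref{lee} reads $\sum_kw_k(1,1)<1$. In Lee's model $u_k(2)^2<u_k(1)u_k(3)$, so $\Lambda<\sum_kw_k(1,1)$ whenever $m\ge2$.

(b) The interval measure above is the one in \cite[Theorem 3.5]{FGS}. The comparison \eqref{compare} behind Proposition \ref{onesite} extends the key inequality of Lee's induction. Our proof of it uses no ordering of $V$, so it also applies to random fields on $\mathbb Z^d$.
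\end{rem}

\section{A construction uniform in the number of states}

We now keep \eqref{cov} and drop the product formula. Each state will receive its own random partition of time.

\begin{definition}
Partitions $\Pi_1,\dots,\Pi_m$ of a set are \emph{compatible} if any two of their cells are either disjoint or nested. We write $i\sim_kj$ when $i$ and $j$ lie in the same cell of $\Pi_k$.
\end{definition}

\begin{prop}\label{color}
Let $\Pi_1,\dots,\Pi_m$ be compatible partitions of a finite set $B$. There are $S$-valued random variables $(X_i)_{i\in B}$ with $P(X_i=k)=p_k$ and
\[
\cov(I_{\{X_i=k\}},I_{\{X_j=k'\}})=\delta_{kk'}\,p_0p_k\,I_{\{i\sim_kj\}},\qquad i\ne j,\quad k,k'\in S^0.
\]
\end{prop}

The main task is to realize several different power laws by compatible partitions. From now on, put
\[
\kappa=1\ \text{ if all }H_k\ge\tfrac12,\qquad \kappa=\tfrac89\ \text{ otherwise.}
\]

\begin{prop}\label{partitions}
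There are compatible random partitions $\Pi_1,\dots,\Pi_m$ of $\mathbb Z$ into intervals such that
\[
P(i\sim_kj)=\frac{\kappa\,|i-j|^{-\alpha_k}}{2-2^{-\alpha_k}},\qquad i\ne j,\quad k\in S^0.
\]
They all refine one stationary aperiodic renewal partition, whose cells we call \emph{roots}. Given the roots, the restrictions of $(\Pi_1,\dots,\Pi_m)$ to different roots are independent. Up to translation, the law of each restriction depends only on the length of the root.
\end{prop}

\begin{thm}\label{main}
If \eqref{max} holds, there is a mixing stationary process on $S$ that satisfies \eqref{cov}. In particular, for $i\neq j$,
\[
\cov(I_{\{X_i=0\}},I_{\{X_j=0\}})=\sum_{k=1}^mp_kc_k|i-j|^{2H_k-2},\qquad
\cov(X_i,X_j)=\sum_{k=1}^mk^2p_kc_k|i-j|^{2H_k-2}.
\]
\end{thm}

\begin{proof}
Condition \eqref{max} says that $\beta_k\le\kappa p_0$ for all $k$. Take the partitions of Proposition \ref{partitions}. Keep each cell of $\Pi_k$ independently with probability $\beta_k/(\kappa p_0)$, and otherwise break it into singletons. The partitions remain compatible, and now $P(i\sim_kj)=(c_k/p_0)|i-j|^{-\alpha_k}$.

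Apply Proposition \ref{color} independently in each root. Given the partitions, every $X_i$ has law $(p_0,\dots,p_m)$. Averaging the conditional covariances therefore gives \eqref{cov}, and the two displayed formulas follow by bilinearity.

The process is a stationary concatenation of independent identically distributed words whose length is aperiodic with finite mean. The current word, together with the position in it, forms a stationary irreducible aperiodic Markov chain on a countable set. This chain is mixing, and hence so is $X$.
\end{proof}

In the opposite direction we use the classical triangle inequality for indicator variograms; see \cite{ELMM}.

\begin{prop}\label{nec}
If a process satisfies \eqref{cov}, then $c_k\le p_0$ for every $k$. Moreover, for $T\subset S^0$ and $p_T=\sum_{k\in T}p_k$,
\[
\sum_{k\in T}p_k\beta_k\le p_T(1-p_T).
\]
\end{prop}

\begin{proof}
The first claim follows from $P(X_0=k,X_1=0)=p_k(p_0-c_k)$. For $\eta_i=I_{\{X_i\in T\}}$ and $n\ge1$ we have
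\[
\tfrac12P(\eta_i\ne\eta_{i+n})=p_T(1-p_T)-\sum_{k\in T}p_kc_kn^{-\alpha_k}.
\]
Substitute this into $P(\eta_0\ne\eta_2)\le P(\eta_0\ne\eta_1)+P(\eta_1\ne\eta_2)$.
\end{proof}

Call the parameters \emph{attainable} if some stationary process satisfies \eqref{cov}.

\begin{cor}\label{sharp}
In i and ii, assume that all $H_k\ge1/2$.

\noindent i. Fix $p_0$ and all $c_k,H_k$. The parameters are attainable for every choice of positive $p_1,\dots,p_m$ with sum $1-p_0$ if and only if $\max_k\beta_k\le p_0$.

\noindent ii. Fix any marginal law. The values $c_k^*=p_0/(2-2^{2H_k-2})$ are attainable simultaneously, and no other vector with $c_k\ge c_k^*$ for all $k$ is attainable.

\noindent iii. For arbitrary $H_k\in(0,1)$ and any marginal law, $\max_kc_k\le p_0/2$ is sufficient and $\max_kc_k\le p_0$ is necessary.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{main}; in {\it iii} we use $\beta_k<\frac74c_k$. For necessity use Proposition \ref{nec}. In {\it i}, take $T=\{k\}$ and let $p_k$ tend to $1-p_0$. In {\it ii}, take $T=S^0$.
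\end{proof}

\section{Fractional multinomial distribution}

Let $Y_k=\sum_{i=1}^nI_{\{X_i=k\}}$. Under the product formula, the law of $(Y_1,\dots,Y_m)$ is the fractional multinomial distribution of \cite{Lee22}. By Theorem \ref{exact}, it is defined for every $n$ whenever $\Lambda\le1$. The counts of any process satisfying \eqref{cov} have the same first two moments: for distinct $k,k'\in S^0$,
\begin{gather*}
EY_k=np_k,\qquad \cov(Y_k,Y_{k'})=-np_kp_{k'},\\
\var Y_k=np_k(1-p_k)+2p_kc_k\sum_{j=1}^{n-1}(n-j)j^{2H_k-2}.
\end{gather*}
For $H_k>1/2$, the variance is asymptotic to $p_kc_kn^{2H_k}/(H_k(2H_k-1))$. So $c_k$ measures the amount of over-dispersion. The next result compares the amounts available.

\begin{cor}
Let $H_k=H\in[1/2,1)$ and $c_k=c$ for all $k$, and put $G_m=\sum_{j=1}^mj^{2H-2}$.

\noindent i. Condition \eqref{lee} implies $c<p_0/m$.

\noindent ii. The product formula defines a process if $c\le p_0/(4G_m)$, and only if $c\le p_0/G_m$.

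\noindent iii. The parameters are attainable if and only if $c\le p_0/(2-2^{2H-2})$.
\end{cor}

\begin{proof}
Part {\it i} follows from $\sum_k\beta_k<p_0$, and {\it iii} from Theorem \ref{main} and Corollary \ref{sharp}\,{\it ii}. For {\it ii}, let $\alpha=2-2H\le1$ and $a\le b$. Since $p_k\le u_k(a+b)\le u_k(b)\le2u_k(a+b)$,
\[
u_k(a)\le w_k(a,b)\le u_k(b)+2ca^{-\alpha}\le p_k+2c(a^{-\alpha}+b^{-\alpha}).
\]
Hence $1-p_0+cG_m\le\Lambda\le1-p_0+4cG_m$, and Theorem \ref{exact} applies.
\end{proof}

\section{Conclusion}

Finitely many explicit inequalities describe the exact parameter range of Lee's process. Its covariance structure persists well beyond that range: when all $H_k\ge1/2$, the states can reach $\beta_k=p_0$ simultaneously, however many there are, and this bound is optimal in the sense of Corollary \ref{sharp}.

We have not decided whether $8/9$ can be replaced by $1$ when some $H_k<1/2$. Nor have we described all attainable vectors $(c_k)$ for a fixed marginal law; Corollary \ref{sharp}\,{\it iii} locates that set within a factor of two.

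\section{Proofs}

\begin{proof}[Proof of Proposition \ref{onesite}]
Necessity is the inequality $\bD(\bA;\{i\})\ge0$. Assume $\Lambda^*\le1$. We prove \eqref{lower} for all $\bA$ by induction on $|A_0|$. The case $A_0=\emptyset$ is trivial. Let $A_0=Z\cup\{i\}$ with $i\notin Z$.

For each $k$, take an independent Poisson family of sets with intensity $\nu_k$ restricted to $\{F:F\cap A_k=\emptyset\}$. Let $\xi_k$ be the set of points that it leaves uncovered. Then $P(B\subset\xi_k)=L_k(A_k\cup B)/L_k(A_k)$, so
\begin{equation}\label{rep}
\frac{\bD(\bA;Z)}{\bL(\bA)}=E\prod_{z\in Z}\Big(1-\sum_kI_{\{z\in\xi_k\}}\Big).
\end{equation}

Fix $h\in S^0$ and put $\bA'=\bA\cup_h\{i\}$. Let $W$ be the union of the sets in the $h$-th family that contain $i$, and let $\xi_h'$ be the set left uncovered by the rest of that family. Put $\xi_k'=\xi_k$ for $k\ne h$. Then $W$ is independent of $(\xi'_k)$, and $(\xi_k')$ is the family associated with $\bA'$ in \eqref{rep}. Since $\xi_h=\xi_h'\setminus W$,
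\[
1-\sum_kI_{\{z\in\xi_k\}}=\Big(1-\sum_kI_{\{z\in\xi'_k\}}\Big)+I_{\{z\in\xi_h'\}}I_{\{z\in W\}}.
\]
Expanding the product in \eqref{rep} gives
\[
\frac{\bD(\bA;Z)}{\bL(\bA)}=\sum_{B\subset Z}P(B\subset W)\,\frac{\bD(\bA'\cup_hB;Z\setminus B)}{\bL(\bA')}.
\]
Every term is nonnegative by the induction hypothesis. Keeping only $B=\emptyset$, we obtain
\begin{equation}\label{compare}
\bD(\bA\cup_h\{i\};Z)\le\frac{L_h(A_h\cup\{i\})}{L_h(A_h)}\,\bD(\bA;Z).
\end{equation}
Sum over $h$ and use \eqref{rec}. This yields $\bD(\bA;A_0)\ge(1-\Lambda^*)\bD(\bA;Z)$ and completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{color}]
We let each nonzero state exchange mass with state $0$ only, as the opinions do in the constrained voter model \cite{VKR}. Attach an independent uniform variable $U_{k,C}$ on $(0,1)$ to each pair $(k,C)$ with $C\in\Pi_k$.

At a site $i$, start from the probability vector $\theta=(p_0,\dots,p_m)$ and perform one step for each $k\in S^0$. Order the steps by decreasing size of the cell $C\in\Pi_k$ that contains $i$, breaking ties by the index $k$. In step $k$, put $t=\theta_0+\theta_k$ and replace
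\[
(\theta_0,\theta_k)\quad\text{by}\quad
\begin{cases}(0,t)&\text{if }U_{k,C}\le\theta_k/t,\\ (t,0)&\text{otherwise.}\end{cases}
\]
Here $t>0$, because $\theta_k=p_k$ before step $k$. Given all the uniform variables, draw the $X_i$ independently from their final vectors. Each step preserves the conditional mean of $\theta$, so $P(X_i=k)=p_k$.

Fix $i\ne j$ and let $T=\{k:i\sim_kj\}$. If $k\in T$ and $k'\notin T$, compatibility forces the $\Pi_{k'}$-cells of $i$ and of $j$ to be proper subsets of their common $\Pi_k$-cell. So both sites perform the steps in $T$ first, in the same order and with the same uniform variables. Let $\theta$ be their common vector after these steps. Their remaining steps use disjoint sets of uniform variables. Hence
\[
P(X_i=k,X_j=k')=E\theta_k\theta_{k'},\qquad k,k'\in S.
\]

If $k,k'\in S^0$ are distinct, no step changes both coordinates. Their product is thus a martingale, and $E\theta_k\theta_{k'}=p_kp_{k'}$. If $k\in S^0\setminus T$, then $\theta_k=p_k$, so $E\theta_k^2=p_k^2$.

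Finally, let $k\in T$. Just after step $k$, one of $\theta_0,\theta_k$ is zero. Later steps change neither $\theta_k$ nor a zero value of $\theta_0$. Therefore $\theta_0\theta_k=0$, and
\[
E\theta_k^2=E\theta_k-\sum_{k'\in S^0\setminus\{k\}}E\theta_k\theta_{k'}=p_k^2+p_0p_k.\qedhere
\]
\end{proof}

To prove Proposition \ref{partitions}, we split the roots recursively into smaller intervals and let each state decide where to stop. We need three lemmas.

The \emph{density} of a stationary random collection of intervals is the function whose value at $\ell$ is the probability that $\{1,\dots,\ell\}$ belongs to the collection. A \emph{profile} is a function $f:\mathbb N\to[0,\infty)$ with $\sum_\ell\ell f_\ell=1$. The density $f$ of a stationary partition into finite intervals is a profile, and
\begin{equation}\label{same}
P(0\text{ and }n\text{ lie in the same cell})=\sum_\ell(\ell-n)_+f_\ell,\qquad n\ge0 .
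\end{equation}
Every profile $g$ is the density of the stationary renewal partition whose length distribution is proportional to $g$.

A \emph{pattern} $\omega$ is a finite sequence of at least two positive integers. Let $|\omega|$ be its sum and $n_\ell(\omega)$ the number of its entries equal to $\ell$. A \emph{splitting rule} $\pi$ gives, for each $\ell\ge2$, a probability distribution on the patterns with sum $\ell$.

Start with renewal roots of profile $g$. Cut every root of length at least two according to an independent pattern drawn from $\pi$, and repeat on the pieces. Call all the intervals that appear, including the roots, \emph{nodes}. Any two nodes are disjoint or nested. The first lemma is an elementary form of the method of stopping a Markov process in a prescribed distribution; compare \cite{Rost}.

\begin{lem}\label{flow}
Let $x(\omega)\ge0$ be weights such that
\begin{equation}\label{balance}
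R_\ell=g_\ell+\sum_\omega n_\ell(\omega)x(\omega)<\infty,\qquad
f_\ell=R_\ell-\sum_{|\omega|=\ell}x(\omega).
\end{equation}
Suppose that $f$ is a profile and that $x(\omega)\le\pi(\omega)R_{|\omega|}$ for all $\omega$. Then, by independent randomization within each root, one can select a stationary partition of $\mathbb Z$ into nodes whose density is $f$.
\end{lem}

\begin{proof}
Explore downward from the roots. At a node with pattern $\omega$, pass to all its children with probability $q(\omega)=x(\omega)/(\pi(\omega)R_{|\omega|})$, where $0/0=0$. Otherwise select the node as a cell. Select every singleton that is reached. The roots are finite, so the selected nodes form a partition. Let $f'$ be its density.

Let $R^{(d)}$ be the density of the reached nodes of depth at most $d$. The pattern of a node is drawn independently of the decisions made at its ancestors. Hence $R^{(0)}=g$ and
\[
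R^{(d+1)}_\ell=g_\ell+\sum_\omega n_\ell(\omega)\pi(\omega)q(\omega)R^{(d)}_{|\omega|}.
\]
By induction $R^{(d)}\le R$. It follows that
\[
f'_\ell\le R_\ell\Big(1-\sum_{|\omega|=\ell}\pi(\omega)q(\omega)\Big)=f_\ell .
\]
Both $f'$ and $f$ are profiles, so they are equal.
\end{proof}

We next describe the target profiles. For $\alpha\in(0,2)$, put $s=2^{-\alpha}$ and
\[
\gamma(0)=1,\qquad\gamma(n)=\frac{\kappa n^{-\alpha}}{2-s}\quad(n\ge1),\qquad f_\ell=\Delta^2\gamma(\ell).
\]
Then $f_1=1-\kappa$ and $f_\ell>0$ for $\ell\ge2$. By \eqref{polya}, $f$ is a profile for which the right side of \eqref{same} equals $\gamma(n)$. Define $J_1=0$ and
\[
N_\ell=\log_2\frac{\ell^2}{\ell^2-1},\qquad J_\ell=N_\ell-\frac{f_\ell}{1-s}\qquad(\ell\ge2).
\]
We write $f(\alpha)$ and $J(\alpha)$ when the exponent needs to be shown.

\emph{Halving} a length $\ell\ge2$ means using the pattern $(\lceil\ell/2\rceil,\lfloor\ell/2\rfloor)$. If the halving of $\ell$ has weight $y_\ell$, and $y_1=0$, the pieces of length $\ell$ have total weight
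\[
(Ky)_\ell=y_{2\ell-1}+2y_{2\ell}+y_{2\ell+1}.
\]
The definition of $J$ is made so that
\begin{equation}\label{KJ}
KJ=J+f.
\end{equation}
Indeed, for $\ell\ge2$ and any sequence $\varphi$,
\[
(K\Delta^2\varphi)_\ell=\varphi(2\ell-2)-2\varphi(2\ell)+\varphi(2\ell+2).
\]
Taking $\varphi=-\log_2$ and $\varphi=\gamma$ gives $(KN)_\ell=N_\ell$ and $(Kf)_\ell=sf_\ell$. This proves \eqref{KJ} for $\ell\ge2$. For $\ell=1$, use $2N_2+N_3=1$ and $2f_2+f_3=\kappa(1-s)$.

For $\ell\ge2$, define $r_\ell$, which does not depend on $\kappa$, by
\begin{equation}\label{r}
f_\ell=\kappa(1-s)N_\ell r_\ell,\qquad\text{so that}\qquad J_\ell=N_\ell(1-\kappa r_\ell).
\end{equation}

\begin{lem}\label{ratio}
i. For $\ell\ge3$, $r_\ell$ is non-increasing in $\alpha\in(0,2)$ and is at most $1$. Also $r_2\le9/8$.

\noindent ii. For $0<\alpha\le1$ and $3\le\ell\le11$, we have $s^{b_\ell}\le r_\ell\le s^{a_\ell}$ with the exponents below. The values of $N_\ell$ are rounded to six places.
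\begin{center}\footnotesize\upshape
\begin{tabular}{c ccccccccc}
\toprule
$\ell$&3&4&5&6&7&8&9&10&11\\
\midrule
$a_\ell$&0.556&1.010&1.349&1.621&1.849&2.045&2.218&2.371&2.510\\
$b_\ell$&0.699&1.114&1.436&1.699&1.922&2.114&2.284&2.436&2.574\\
$N_\ell$&.169925&.093109&.058894&.040642&.029747&.022720&.017922&.014500&.011973\\
\bottomrule
\end{tabular}
\end{center}
\end{lem}

\begin{proof}
For smooth $\varphi$, $\Delta^2\varphi(\ell)=\int\varphi''(z)(1-|z-\ell|)_+\,dz$. Let $Q_\ell$ have density proportional to $z^{-2}(1-|z-\ell|)_+$. Applying the formula to $z^{-\alpha}$ and to $-\ln z$ gives
\[
r_\ell=\psi(\alpha)\,EQ_\ell^{-\alpha},\qquad
\psi(\alpha)=\frac{\alpha(1+\alpha)\ln2}{(1-s)(2-s)}
=\frac{\phi(\alpha\ln2)\,\phi((1+\alpha)\ln2)}{2\ln2},
\]
where $\phi(t)=t/(1-e^{-t})$. Since $(\ln\phi)''=(2\sinh(t/2))^{-2}-t^{-2}\le0$, the function $\ln\psi$ is concave. Moreover,
\[
\psi(0+)=1,\qquad(\ln\psi)'(0+)=\ln(e/\sqrt2),\qquad\psi(1)=\tfrac83\ln2 .
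\]

{\it i.} For $\ell\ge3$ we have $Q_\ell\ge2>e/\sqrt2$. So $\psi(\alpha)Q_\ell^{-\alpha}$ decreases from the value $1$, which proves the first claim.

With $\lambda=\log_23\in(1,2)$, the bound $r_2\le9/8$ reads
\[
2-\frac{1-s^\lambda}{1-s}\le\frac98\,(2-\lambda)(2-s).
\]
The left side is convex in $s$, since $(1-s^\lambda)/(1-s)=\lambda\int_0^1(1-z+zs)^{\lambda-1}dz$. The right side is linear. It therefore suffices to check the endpoints $s=1$ and $s=1/4$. At $s=1$ the left side is $2-\lambda$. At $s=1/4$ it is $22/27<0.815$, while the right side exceeds $0.817$.

{\it ii.} For $\alpha\le1$, concavity gives $\psi(1)^\alpha\le\psi(\alpha)\le(e/\sqrt2)^\alpha$. We have $EQ_\ell\le\ell$, because $z^{-2}$ is decreasing. The integral formula applied to $1/z$ gives $EQ_\ell^{-1}=1/h_\ell$, where $h_\ell=\ell(\ell^2-1)N_\ell\ln2$. By Jensen's inequality, $\ell^{-\alpha}\le EQ_\ell^{-\alpha}\le h_\ell^{-\alpha}$. The bounds thus hold for any
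\[
a_\ell\le\log_2\frac{\sqrt2\,h_\ell}{e},\qquad b_\ell\ge\log_2\frac{3\ell}{8\ln2}.
\]
The table lists these two quantities, rounded down and up respectively.
\end{proof}

When $\kappa=1$ no singleton may be selected, and halving has to be modified at short lengths. The next inequalities make this possible.

\begin{lem}\label{ineq}
Let $\kappa=1$ and $0<\alpha\le1$. Then

\noindent i. $f_\ell\le J_\ell\le(\ell-1)f_\ell$ for $\ell=6,8,10$;

\noindent ii. $f_4\le J_7+J_9$ and $f_5\le J_9+J_{11}$;

\noindent iii. the number $M=f_3+f_5-J_7-J_9-J_{11}$ satisfies
\[
\frac15J_6+\frac27J_8+\frac13J_{10}\le M\le\frac12\sum_{\ell=6,8,10}(J_\ell+f_\ell).
\]
\end{lem}

\begin{proof}
Put $\chi(b)=(1-s^b)/(1-s)$. By \eqref{r} and Lemma \ref{ratio},
\begin{equation}\label{bounds}
\begin{gathered}
N_\ell s^{b_\ell}\le\frac{f_\ell}{1-s}\le N_\ell s^{a_\ell},\qquad
N_\ell\chi(a_\ell)\le\frac{J_\ell}{1-s}\le N_\ell\chi(b_\ell),\\
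\frac{J_\ell+f_\ell}{1-s}=N_\ell\frac{1-sr_\ell}{1-s}\ge N_\ell\chi(a_\ell+1).
\end{gathered}
\end{equation}
With $t=\frac12\alpha\ln2$ we have $\chi(b)=s^{(b-1)/2}\sinh(bt)/\sinh t$. Let $b\ge1$. Then $\sinh(bt)\ge b\sinh t$, so
\begin{equation}\label{chi}
\chi(b)\ge b\,s^{(b-1)/2}.
\end{equation}
The same inequality shows that $\chi(b)$ is log-convex in $\alpha$, because the second derivative of $\ln\chi(b)$ in $t$ is $(\sinh t)^{-2}-b^2(\sinh bt)^{-2}$.

{\it i.} The first inequality follows from $s^{a_\ell}\le1\le\chi(a_\ell)$. For the second, let $v=1/s\in(1,2]$. Convexity of $v\mapsto v^{b_\ell+1}$ and the table give
\[
\frac{J_\ell+f_\ell}{f_\ell}=\frac{v/r_\ell-1}{v-1}\le\frac{v^{b_\ell+1}-1}{v-1}\le2^{b_\ell+1}-1<\ell .
\]

{\it ii.} For $\ell=4,5$ we have $f_\ell\le s(1-s)N_\ell$. For $\ell=7,9,11$, \eqref{chi} gives $J_\ell\ge s(1-s)N_\ell a_\ell$. It remains to note that
\[
N_7a_7+N_9a_9>0.094>N_4,\qquad N_9a_9+N_{11}a_{11}>0.069>N_5.
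\]

{\it iii.} By \eqref{bounds} and the weighted arithmetic--geometric mean inequality,
\[
\frac{f_3+f_5}{1-s}\ge0.1699\,s^{0.699}+0.0588\,s^{1.436}\ge0.2287\,s^{0.89}.
\]
Let $(\mu_6,\dots,\mu_{11})=(\frac15,1,\frac27,1,\frac13,1)$. The function
\[
s^{-0.89}\sum_{\ell=6}^{11}\mu_\ell N_\ell\,\chi(b_\ell)
\]
is convex in $\alpha$. At $\alpha=0$, where $\chi(b)=b$, it is less than $0.169$. At $\alpha=1$, where $\chi(b)=2-2^{1-b}$, it is less than $0.226$. Hence it stays below $0.2287$ on $[0,1]$. Thus $\sum_{\ell=6}^{11}\mu_\ell J_\ell\le f_3+f_5$, which is the lower bound on $M$.

For the upper bound, use \eqref{bounds} and \eqref{chi}, rounding coefficients down and exponents up:
\begin{align*}
\frac1{1-s}\Big(J_7+J_9+J_{11}&+\frac12\sum_{\ell=6,8,10}(J_\ell+f_\ell)\Big)\\
&\ge0.0550\,s^{0.43}+0.0397\,s^{0.61}+0.0300\,s^{0.76}\\
&\qquad+0.0532\,s^{0.82}+0.0345\,s^{1.03}+0.0244\,s^{1.19}\\
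&\ge0.2368\,s^{0.756}.
\end{align*}
The last step is again the arithmetic--geometric mean inequality. On the other hand,
\[
s^{-0.756}\,\frac{f_3+f_5}{1-s}\le0.17\,s^{-0.2}+0.059\,s^{0.593}.
\]
The right side is convex in $\alpha$, equals $0.229$ at $\alpha=0$, and is less than $0.235$ at $\alpha=1$. It is therefore less than $0.2368$ on $[0,1]$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{partitions}]
We choose one root profile $g$ and one splitting rule $\pi$ for all the states. For each $\alpha\in\{\alpha_1,\dots,\alpha_m\}$ we then find weights for which Lemma \ref{flow} yields the profile $f(\alpha)$. Applying that lemma $m$ times to the same family of nodes gives compatible partitions. They have the required probabilities by \eqref{same}, and the required independence by construction.

\emph{The roots.} Let $\alpha_*=\min_k\alpha_k$ and define
\[
J^*_\ell=J_\ell(\alpha_*)\,I_{\{\ell\ge11\}},\qquad g=KJ^*-J^*.
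\]
By \eqref{KJ}, $g_\ell=f_\ell(\alpha_*)>0$ for $\ell\ge11$. By Lemma \ref{ratio}\,{\it i}, $g_\ell=(KJ^*)_\ell\ge0$ for $\ell\le10$. Also $f(\alpha_*)-g=Ky-y$ for a sequence $y$ supported on $\{2,\dots,10\}$. Halving preserves total length, so $\sum_\ell\ell(Ky-y)_\ell=0$. Thus $g$ is a profile, and it is aperiodic.

Now fix $\alpha=\alpha_k$ and write $f=f(\alpha)$, $J=J(\alpha)$. By \eqref{KJ},
\begin{equation}\label{base}
g+K(J-J^*)=f+(J-J^*),
\end{equation}
and Lemma \ref{ratio}\,{\it i} gives $J_\ell-J_\ell^*\ge0$ for $\ell\ge3$.

\emph{The case $\kappa=8/9$.} Here also $J_2\ge0$, since $r_2\le9/8$. Let $\pi$ halve every length, and give the halving of $\ell$ the weight $J_\ell-J^*_\ell$. By \eqref{base}, $R=f+J-J^*$. All the hypotheses of Lemma \ref{flow} hold.

\emph{The case $\kappa=1$.} Here $\alpha\le1$. Let $\pi$ halve every length other than $6$, $8$ and $10$, and treat these three as follows.
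\begin{center}
\begin{tabular}{lccc}
\toprule
length&6&8&10\\
\midrule
odd pattern, probability $1/4$&$(3,3)$&$(5,3)$&$(5,5)$\\
even pattern, probability $3/4$&$(4,2)$&$(4,4)$&$(4,4,2)$\\
\bottomrule
\end{tabular}
\end{center}
This rule does not depend on $\alpha$. By Lemma \ref{ineq}\,{\it iii}, there are numbers $y_6,y_8,y_{10}$ with
\begin{equation}\label{y}
\frac{\ell-4}{4(\ell-1)}\,J_\ell\le y_\ell\le\frac{J_\ell+f_\ell}4,\qquad 2(y_6+y_8+y_{10})=M .
\end{equation}

For $\ell\in\{7,9\}$ and $\ell\ge11$, give the halving of $\ell$ the weight $J_\ell-J_\ell^*$. For $\ell\in\{6,8,10\}$, give the odd pattern the weight $y_\ell$ and the even pattern the weight $J_\ell-y_\ell$. Pieces of length at least $6$ arise only from halving lengths at least $11$. So \eqref{base} gives
\[
R_\ell=f_\ell+J_\ell-J^*_\ell\qquad(\ell\ge6),
\]
and the second equation in \eqref{balance} holds for these $\ell$. The bound $x(\omega)\le\pi(\omega)R_{|\omega|}$ is immediate at the lengths with a single pattern. For $\ell=6,8,10$, Lemma \ref{ineq}\,{\it i} and \eqref{y} give $(J_\ell-3f_\ell)/4\le y_\ell\le J_\ell$. Therefore
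\[
0\le y_\ell\le\tfrac14R_\ell,\qquad 0\le J_\ell-y_\ell\le\tfrac34R_\ell .
\]

Since $g_5=J_{11}^*$ and $g_\ell=0$ for $\ell\le4$, the weights chosen so far give
\[
R_5=J_9+J_{11}+y_8+2y_{10},\qquad R_4\ge J_7+J_9.
\]
Put $x(3,2)=R_5-f_5$ and $x(2,2)=R_4-f_4$. By Lemma \ref{ineq}\,{\it ii}, these lie in $[0,R_5]$ and $[0,R_4]$. Give weight zero to all remaining patterns. Then $R_1=0=f_1$, and \eqref{y} gives
\[
R_3=J_7+2y_6+y_8+(R_5-f_5)=J_7+J_9+J_{11}+M-f_5=f_3.
\]

Let $\tilde f$ be the function that \eqref{balance} produces from these weights. We have shown that $\tilde f_\ell=f_\ell$ for all $\ell\ne2$. By \eqref{base}, the halving weights $J-J^*$, some of which may be negative, produce $f$ in \eqref{balance}. Our weights differ from these on finitely many patterns, and every pattern preserves total length. Hence $\sum_\ell\ell(\tilde f_\ell-f_\ell)=0$, so $\tilde f_2=f_2$ as well. Lemma \ref{flow} now applies.
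\end{proof}

\end{document}
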